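\documentclass[10pt,aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A sharp heterogeneity threshold for the transmission delay margin\\ of weakly damped inertial oscillator networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When unequal inertial oscillators interact with a transmission delay, their modes do not decouple and the master stability formalism does not apply. We determine how much delay such a network can tolerate before synchrony loses linear stability. We consider undirected networks with attractive coupling, one common delay and a small common damping rate $\alpha$, and let the squared natural frequencies of the $N$ nodes vary in $[1,R]$. There is a threshold at $R=\lambda_N$, the largest eigenvalue of the normalized Laplacian. At a fixed distance below it, the critical delay is of order $\alpha$ for every choice of frequencies. At a fixed distance above it, the best critical delay on any $k$-regular graph is $\min\{1,\alpha k\}$ up to a power of $\log k$, whatever the size and wiring of the graph. Independent random frequencies from a suitable law attain this optimum up to a power of $\log N$. For the Marchenko--Pastur law we find the critical delay in closed form on both sides of its transition, when $\alpha\to0$ and all effective degrees are much larger than $\alpha^{-1}\log^4N$. It depends on the network only through $\lambda_N$.
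\end{abstract}

\maketitle

\paragraph*{Introduction.} Signals between distant clocks or controllers take time to arrive, so each unit compares its present phase with the past phases of its neighbors. For phase oscillators without inertia, Earl and Strogatz found a stability criterion that ignores the wiring of the network \cite{earl}. Inertia changes this picture. The delay now feeds energy into some oscillation modes, and a weakly damped network can lose synchrony at a small fraction of its natural period.

Exact results rest on decoupling the modes, following Pecora and Carroll \cite{pecora}. B\"orner et al.\ obtained necessary and sufficient conditions in this way for inertial oscillators with a processing delay \cite{boerner}. Their method covers transmission delays only if the adjacency and degree matrices commute, and they name transmission delays and non-identical oscillators as open problems. Prousalis and Wetzel solved the transmission case for identical oscillators with degree-normalized coupling \cite{prousalis}. Barioni, Montanari and Motter extended the formalism to unequal degrees, exactly when the two matrices can be triangularized together and approximately otherwise \cite{barioni}.

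Unequal oscillators can also be better than equal ones. Heterogeneity has been found to restore synchrony in delay-coupled systems \cite{zhang,punetha}, and Ref.~\cite{montanari} gives a general account of stabilization by disorder. A spread of frequencies is known to suppress collective modes through Landau damping \cite{smm}. For networks of large degree, Restrepo, Ott and Hunt derived by a mean-field approximation a dispersion relation that involves only the averaged node response and the graph spectrum \cite{restrepo}. To our knowledge, these works do not say how much heterogeneity a given network needs, or how much delay tolerance it can gain.

Here we answer both questions for weak damping. The required spread is exactly the largest normalized Laplacian eigenvalue. Once it is exceeded, the best critical delay is set by the degree and no longer by the spectrum. The lower bounds come from a rigorous version of the averaged dispersion relation that holds almost down to the spectral resolution $1/k$. The upper bounds hold for every assignment of parameters.

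\paragraph*{Main application.} We take the droop-controlled network of Ref.~\cite{boerner}, with a transmission delay in place of the processing delay and with individual droop constants $\beta_i>0$,
\begin{equation}\label{eq:model}
\ddot\varphi_i=-\alpha\dot\varphi_i+\beta_i\Big(p_i+\sum_{j=1}^N K_{ij}\sin\big(\varphi_j(t-\tau)-\varphi_i(t)\big)\Big).
\end{equation}
Node $i$ has inertia $1/\beta_i$, damping $\alpha/\beta_i>0$ and power set point $p_i$. The graph is connected and undirected, has no self-loops, and has $N\ge3$ nodes. Let $\varphi^*$ be a fixed point for which the effective weights $A_{ij}=K_{ij}\cos(\varphi_j^*-\varphi_i^*)$ are positive on all edges. Neither $\varphi^*$ nor $A$ depends on $\tau$ or on the $\beta_i$.

Put $d_i=\sum_jA_{ij}$, $D=\diag(d_i)$ and $P=D^{-1/2}AD^{-1/2}$. The normalized Laplacian $1-P$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, with $1<\lambda_N\le2$. We use two effective degrees,
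\begin{equation}
k=\min_{A_{ij}>0}\frac{d_i}{A_{ij}},\qquad \bar k=\frac{N}{\tr P^2}\ \ge k .
\end{equation}
If all edges have the same effective weight, $k$ is the minimum degree and $\bar k$ is at most the maximum degree. We call the network \emph{regular} if the degrees are equal as well, and then $\bar k=k$.

The \emph{gain} $b_i=\beta_id_i$ is the squared natural frequency of node $i$ when its neighbors are held fixed. We allow the gains to differ by a factor $R>1$, and choose the unit of time so that $b_i\in[1,R]$. The state $\varphi^*$ is called stable if all characteristic roots have negative real part, apart from one simple root at zero due to a common phase shift. The \emph{critical delay} $\tau_c$ is the smallest delay at which this fails. For equal gains $b$ one has $\tau_c\sim\alpha/[b(\lambda_N-1)]$ as $\alpha\to0$.

\begin{theorem}[Optimal gains]\label{thm:opt}
For $R>1$ and $\varepsilon>0$ there are $c,C>0$, depending on nothing else, such that the following holds for every network as above and every $\alpha\le c$.

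(a) If $R\le\lambda_N-\varepsilon$, then $\alpha/R\le\tau_c\le C\alpha$ for all gains in $[1,R]$.

(b) If $R\ge\lambda_N+\varepsilon$, then
\begin{equation}\label{eq:opt}
c\,\min\Big\{1,\frac{\alpha k}{M}\Big\}\ \le\ \sup_{b\in[1,R]^N}\tau_c\ \le\ C\,\min\{1,\alpha\bar k\}
\end{equation}
with $M=\log^4N$. On a regular network the same holds with $M=\log^9k$, for every $N$.
\end{theorem}

Thus on a regular network, crossing the threshold multiplies the best critical delay by almost the degree, until it becomes comparable to the natural period. No damping is added in the process. Every node has at most the inertia and at most the damping that it has when all gains equal $1$.

Random gains need no knowledge of the wiring. Call a probability density $\rho$ \emph{admissible} if it is H\"older continuous on $\mathbb R$, positive on $(1,R)$ and zero elsewhere. Define its averaged response and its threshold by
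\begin{equation}
\chi(E)=\int\frac{b\,\rho(b)}{b-E}\,db\quad(E\in\mathbb C\setminus[1,R]),\qquad \frac1h=\int\frac{b\,\rho(b)}{R-b}\,db .
\end{equation}
For $u>h$, let $E_*(u)$ be the unique root $E>R$ of $u\chi(E)=-1$.

\begin{theorem}[Random gains]\label{thm:rand}
Let the gains be independent with an admissible density $\rho$.

(a) If $\lambda_N-1\le h-\varepsilon$, then with probability at least $1-C/N$ we have $\tau_c\ge c\min\{1,\alpha k/\log^4N\}$ for all $\alpha>0$. The constants depend only on $\rho$ and $\varepsilon$.

Now take any sequence of networks and damping rates with $\alpha\to0$, $k/\log^4N\to\infty$ and $\lambda_N-1\to m$.

(b) If $m>h$, then $\tau_c/\alpha\to1/[mE_*'(m)]$ in probability.

(c) If $m\sup|\chi|<1$, $h<1$ and $\alpha k/\log^4N\to\infty$, then $\tau_c\to\pi/\sqrt{E_*(1)}$ in probability.
\end{theorem}

For the Marchenko--Pastur density $\rho(b)\propto\sqrt{(R-b)(b-1)}/b$, cases (b) and (c) meet. With $r=(\sqrt R-1)/(\sqrt R+1)$, and under their respective degree conditions, they give
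\begin{equation}\label{eq:mp}
\tau_c\sim\begin{cases}
\ \alpha\,\dfrac{(1-r)^2\,m}{m^2-r^2}&\text{if } m>r,\\[3mm]
\ \dfrac{\pi}{\sqrt{1+R}}&\text{if } m<r.
\end{cases}
\end{equation}
In the second case neither the network nor the damping appears. Below we prove Theorems \ref{thm:opt} and \ref{thm:rand}(a) from one probabilistic estimate. The Supplemental Information (SI) proves that estimate, Theorem \ref{thm:rand}(b,c) and Eq.~\eqref{eq:mp}.

\paragraph*{Derivation.} Constants $c,C$ may depend on $R$, $\rho$ and $\varepsilon$, and may change from line to line. Let $B=\diag(b_i)$ and $S=B^{1/2}PB^{1/2}$. In the variable $B^{-1/2}D^{1/2}(\varphi-\varphi^*)$, the linearization of Eq.~\eqref{eq:model} has the characteristic equation
\begin{equation}\label{eq:char}
\det\big(s^2+\alpha s+H(e^{-s\tau})\big)=0,\qquad H(\zeta)=B-\zeta S .
\end{equation}
The matrix $H(1)$ is positive semidefinite, with kernel spanned by $v=B^{-1/2}D^{1/2}\mathbf 1$. Hence the state is stable at $\tau=0$. The zero root stays simple for all $\tau$, because $v^\top(\alpha+\tau S)v=\alpha|v|^2+\tau\sum_id_i>0$. Roots in the right half-plane are bounded, so stability is first lost at a root $i\omega$ with $\omega>0$.

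Call a pair $\omega,\theta>0$ a \emph{crossing} if $\omega^2-i\alpha\omega$ is an eigenvalue of $H(e^{-i\theta})$. Then
\begin{equation}
\tau_c=\min\{\theta/\omega:\ (\omega,\theta)\text{ is a crossing}\},
\end{equation}
with $\tau_c=\infty$ if there is none.

An eigenvalue $E$ of $H(\zeta)$ with unit eigenvector $y$ can be written as
\begin{equation}\label{eq:range}
E=\bar b+\zeta q,\qquad \bar b=y^*By\in[1,R],\qquad q=-y^*Sy\in[-\bar b,\bar b].
\end{equation}
At a crossing this reads
\begin{equation}\label{eq:balance}
\omega^2=\bar b+q\cos\theta,\qquad \alpha\omega=q\sin\theta .
\end{equation}
In particular $\omega^2\le2R$, and $\tau_c\ge\alpha/R$ for all gains.

For $E\notin[1,R]$ put $G(E)=\diag\big(b_i/(b_i-E)\big)$. Then $E$ is an eigenvalue of $H(\zeta)$ exactly when $\det(1-\zeta G(E)P)=0$. If $G$ were replaced by its mean $\chi$, this determinant would split into the factors $1-\zeta\mu_j\chi(E)$, where $\mu_j=1-\lambda_j$. This is the approximation of Ref.~\cite{restrepo}. We control its error as follows.

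\begin{proposition}
Let the gains be independent with an admissible density, and let $M=\log^4N$. With probability at least $1-C/N$, for all $|\zeta|\le2$, every eigenvalue $E\notin[1,R]$ of $H(\zeta)$ satisfies
\begin{equation}\label{eq:local}
\dist(E,[1,R])\ \min_j|1-\zeta\mu_j\chi(E)|^2\le\frac{CM}{k}.
\end{equation}
On a regular network there are gains in $[1,R]$ for which the same holds with $M=\log^9k$.
\end{proposition}

We also use two classical facts. First, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic \cite{vesentini}. Applied to the matrix exponential, this shows that the largest real part of an eigenvalue is subharmonic as well. In particular,
\begin{equation}
U(\zeta)=\max\{-\Im E:\ E\text{ is an eigenvalue of }H(\zeta)\}
\end{equation}
is continuous and subharmonic, and it vanishes for real $\zeta$.

Second, by the Plemelj--Privalov theorem for H\"older densities \cite{musk}, $\chi$ is bounded and extends continuously to the closed lower half-plane, with $\Im\chi(x-i0)=-\pi x\rho(x)$. On that half-plane $\Im\chi\le0$. Moreover, $\chi$ is real and negative only on $[R,\infty)$, where it increases from $-1/h$ to $0$.

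\paragraph*{Upper bounds.} The matrices $H(e^{-i\theta})$ are in general not normal, and their eigenvalues may be much closer together than $\alpha$. Perturbation theory therefore gives no bounds uniform in $N$. The next lemma takes its place.

\begin{lemma}
Let $0<\varepsilon\le\frac12$ and $\sigma=\pm1$. Let $x\in[\frac12,3R]$ have distance at least $\varepsilon$ from $[1,R]$, and suppose that $\sigma G(x)P$ has a real eigenvalue $\ge1+\varepsilon$. If $\alpha\le c$, there is a crossing with $\omega^2\ge x-\varepsilon/2$ and $\theta\le2\pi$. If $x>R$, it can be chosen with $\theta\le C\alpha$ for $\sigma=1$, and with $|\theta-\pi|\le C\alpha$ for $\sigma=-1$.
\end{lemma}

\begin{proof}
Let $V(E)$ be the largest real part of an eigenvalue of $\sigma G(E)P$. Consider the thin region
\[
|\Re E-x|\le\varepsilon/2,\qquad |\Im E|\le\alpha\sqrt{\Re E}.
\]
There $V$ is subharmonic, $V\le2R/\varepsilon$ and $(\Im E)^2\le4R\alpha^2$. Suppose that $V\le1$ on the two curved sides. Then the harmonic function $1+8R\varepsilon^{-3}\big(\Re[(E-x)^2]+4R\alpha^2\big)$ dominates $V$ on the whole boundary. Hence $V(x)\le1+32R^2\alpha^2/\varepsilon^3$, which contradicts the hypothesis for small $\alpha$.

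Since $V(\bar E)=V(E)$, we obtain $\omega_0>0$ with $|\omega_0^2-x|\le\varepsilon/2$ and $V(\omega_0^2-i\alpha\omega_0)>1$. The spectral radius of $G(\omega^2-i\alpha\omega)P$ tends to zero as $\omega\to\infty$. So for some $\omega>\omega_0$ this matrix has an eigenvalue $e^{i\theta}$ with $0<\theta\le2\pi$, which is a crossing.

Now let $x>R$ and $\omega\ge\omega_0$. All diagonal entries of $-G^{-1}$ then lie within an angle $C\alpha$ of the positive axis. If $GPu=wu$, then $w\,u^*G^{-1}u=u^*Pu$ is real. Thus all eigenvalues $w$ lie within an angle $C\alpha$ of the real axis. The function $|w|\mathbf 1\{\sigma\Re w>0\}$ is continuous on this double sector. Its maximum over the eigenvalues exceeds $1$ at $\omega_0$, so it equals $1$ at some larger $\omega$. This gives an eigenvalue $e^{i\theta}$ within an angle $C\alpha$ of $\sigma$.

For $\sigma=1$ take $|\theta|\le C\alpha$. Because $\omega^2>R$, Eq.~\eqref{eq:balance} forces first $q>0$ and then $\theta>0$.
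\end{proof}

Suppose that $R\le\lambda_N-\varepsilon$, and take $x=R+\varepsilon/2$. The diagonal matrix $F=-G(x)$ has entries at least $1/(x-1)$. The largest eigenvalue of $G(x)P$ is therefore
\[
\max_{u\ne0}\frac{-u^\top Pu}{u^\top F^{-1}u}\ \ge\ \frac{\lambda_N-1}{x-1}\ \ge\ 1+\frac\varepsilon2 .
\]
The Lemma, with $\varepsilon/2$, yields a crossing with $\omega>1$ and $\theta\le C\alpha$. This proves Theorem \ref{thm:opt}(a).

For arbitrary $R$ take $x=1/2$. Then $G(x)\ge1+1/(2R)$ and $\mu_1=1$, so $G(x)P$ has an eigenvalue $\ge1+1/(2R)$. The Lemma gives a crossing with $\omega\ge1/2$. Hence $\tau_c\le4\pi$ whenever $\alpha\le c$.

The bound $C\alpha\bar k$ follows from a sum rule. Since $S$ has zero diagonal, $\tr H(\zeta)=\tr B$ and $\tr H(\zeta)^2=\tr B^2+\zeta^2\tr S^2$. For the eigenvalues $E_j$ of $H(e^{-i\theta})$ this gives
\begin{equation}
\sum_j\Re E_j=\tr B\le RN,\qquad \sum_j(\Re E_j)(-\Im E_j)=\tfrac12\sin(2\theta)\tr S^2 .
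\end{equation}
We have $\Re E_j\ge0$ by Eq.~\eqref{eq:range}, and $\tr S^2\ge\tr P^2$. Therefore $U(e^{-i\theta})\ge\sin(2\theta)/(2R\bar k)$ for $0\le\theta\le\pi/4$.

If $\alpha\bar k\le(2R)^{-3/2}$, there is thus a $\theta_1\le\min\{\pi/4,C\alpha\bar k\}$ with $U(e^{-i\theta_1})\ge\alpha\sqrt{2R}$. The continuous function
\[
\theta\mapsto\max_j\Big(-\Im E_j-\alpha\sqrt{\max\{1,\Re E_j\}}\Big)
\]
is negative at $0$ and nonnegative at $\theta_1$, so it has a zero in $(0,\theta_1]$. There the maximizing eigenvalue has $\Im E<0$, hence $q>0$ and $\Re E>1$. This is a crossing with $\omega>1$, so $\tau_c\le C\alpha\bar k$. Together with $\tau_c\le4\pi$, this proves the upper bound in Eq.~\eqref{eq:opt}.

\paragraph*{Lower bounds.} Assume Eq.~\eqref{eq:local} and $\lambda_N-1\le h-\varepsilon$. We claim that there is a $t_0\in(0,\frac12]$ such that
\begin{equation}\label{eq:gap}
|1-\zeta\mu_j\chi(E)|\ge c\,|\Im\zeta|\qquad\text{if }\Im E<0,\ \Im\zeta<0,\ |\zeta-1|\le t_0 .
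\end{equation}
The values of $\chi$ on the closed lower half-plane, together with $0$, form a compact set that contains no real number below $-1/h$. So $1-\mu\chi$ is bounded away from zero for $\mu\in[-h+\varepsilon,0]$, and the same holds for $1-\zeta\mu\chi$ if $t_0$ is small. For $\mu\ge0$ the number $\mu\chi$ lies in the closed lower half-plane, so
\[
|1-\zeta\mu\chi|\ge|\zeta|\Im(1/\zeta)\ge|\Im\zeta|/2 .
\]
This proves the claim.

Equations \eqref{eq:local} and \eqref{eq:gap} give $U(\zeta)\le CM/(k|\Im\zeta|^2)$. This bound deteriorates at the real axis, which is where short delays are decided. However, $U$ vanishes on that axis, and the maximum principle combines the two facts.

Consider the triangle with vertices $a_\pm=1\pm t_0$ and $1-it_0$. On it define the harmonic function
\[
\Phi(\zeta)=\Im\Big[\frac1{(\zeta-a_-)^2}-\frac1{(\zeta-a_+)^2}\Big]=\sum_\pm\frac{\sin2\phi_\pm}{|\zeta-a_\pm|^2},
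\]
where $\phi_\pm\in[0,\pi/4]$ is the angle at $a_\pm$ between the base and the ray to $\zeta$. We have $\Phi\ge0$ throughout, and $\Phi\ge1/(2|\Im\zeta|^2)$ on the slanted sides. Also, $U$ is continuous and zero on the closed base. Hence $U\le(CM/k)\Phi$ in the triangle. Since $\Phi(e^{-i\theta})\le C\theta$ for $\theta\le\theta_0:=t_0/4$, we get
\begin{equation}\label{eq:slope}
U(e^{-i\theta})\le\frac{CM}{k}\,\theta\qquad(0\le\theta\le\theta_0).
\end{equation}
A crossing with $\theta\le\theta_0$ has $\alpha\omega\le U(e^{-i\theta})$, and thus $\theta/\omega\ge c\alpha k/M$. Any other crossing has $\theta/\omega\ge\theta_0/\sqrt{2R}$. This proves Theorem \ref{thm:rand}(a).

For Theorem \ref{thm:opt}(b), take $\rho\propto(b-1)(R-b)^n$ on $[1,R]$. As $n\to\infty$ this density concentrates at $1$, and $h\to R-1$. Fix $n$ so that $h\ge R-1-\varepsilon/2$. Then $R\ge\lambda_N+\varepsilon$ implies $\lambda_N-1\le h-\varepsilon/2$, and the argument above applies to the gains provided by either part of the Proposition. For bounded $N$, where the probability bound may be empty, the estimate $\tau_c\ge\alpha/R$ suffices because $k\le N$. This completes the proof of Theorem \ref{thm:opt}.

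\paragraph*{Networks.} Bipartite graphs, such as hypercubes and even periodic lattices, have $\lambda_N=2$. Their threshold is a factor $2$ in gain, or $\sqrt2$ in frequency. Since $\lambda_N\le2$ always, any $R>2$ admits a single distribution of gains for which Theorem \ref{thm:rand}(a) applies to every network.

At the other end, regular expanders with $\lambda_N-1$ of order $k^{-1/2}$ are above threshold for any fixed $R>1$ once $k$ is large. For very weak damping, heterogeneity raises their critical delay from order $\alpha\sqrt k$ to order $\alpha k$, up to logarithms.

Finally, take the ring in which each node is linked to its $k$ nearest neighbors, the starting point of the Watts--Strogatz networks used in Ref.~\cite{boerner}. For $1\ll k\ll N$ one has $m=-\min_x(\sin x)/x\approx0.217$. Unit gains then give $\tau_c\approx4.6\,\alpha$, which vanishes with the damping. Marchenko--Pastur gains with $R=4$ have $r=1/3>m$. By Eq.~\eqref{eq:mp} they give $\tau_c\to\pi/\sqrt5\approx1.40$, provided that $\alpha k\gg\log^4N$.

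\paragraph*{Conclusion.} For identical inertial oscillators, the largest Laplacian eigenvalue fixes the critical delay. For non-identical oscillators with a transmission delay and weak damping, it fixes the heterogeneity needed to escape that limit. Beyond this threshold the best margin on a regular network is $\min\{1,\alpha k\}$ up to logarithms. In this sense the independence of topology found by Earl and Strogatz survives inertia. The sum rule also shows what cannot be done: at small degree, as in high-voltage grids, no tuning within a bounded range lifts $\tau_c$ above order $\alpha$.

Our results concern linear stability, one common delay and one common ratio of damping to inertia. We have not optimized the powers of the logarithms. The critical window around $R=\lambda_N$, networks with $\bar k\gg k$, and delays that vary from link to link remain open.

\newpage
\renewcommand\theequation{S.\arabic{equation}}
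\setcounter{equation}{0}
\begin{center}\Large SUPPLEMENTAL INFORMATION (SI)\end{center}

\section{Probabilistic tools}

Besides the scalar Chernoff and Bernstein inequalities we use three results.

\begin{enumerate}
\item \emph{Matrix Bernstein inequality} \cite{tropp}. Let $Z_i$ be independent centered complex $N\times N$ matrices with $\|Z_i\|\le z$. Suppose that $\sum\Ex Z_iZ_i^*$ and $\sum\Ex Z_i^*Z_i$ have norm at most $v$. Then
\[
\Pr\Big(\big\|\textstyle\sum Z_i\big\|\ge t\Big)\le2N\exp\big(-t^2/(2v+2zt/3)\big).
\]
\item \emph{Decoupling} \cite{pena}. Let $(b_i)$ be independent, with independent copies $(b_i')$ and $(b_i'')$. Let $f_{aic}$ be measurable functions with values in a Banach space. With sums over distinct $a,i,c$ and an absolute constant $C$,
\[
\Pr\Big(\big\|\textstyle\sum f_{aic}(b_a,b_i,b_c)\big\|\ge t\Big)\le C\Pr\Big(C\big\|\textstyle\sum f_{aic}(b'_a,b_i,b''_c)\big\|\ge t\Big).
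\]
\item \emph{Lov\'asz local lemma} \cite{alon}. Consider finitely many events, each determined by some of a family of independent variables. Suppose there are weights $x_{\mathcal A}\in[0,1)$ with $\Pr(\mathcal A)\le x_{\mathcal A}\prod(1-x_{\mathcal A'})$, where the product runs over the other events that share a variable with $\mathcal A$. Then with positive probability none of the events occurs.
\end{enumerate}

\section{The averaged dispersion relation}

We prove the Proposition. Put $L=\log N$ for its first part and $L=\log k$ for its second part, and write $\eta=\dist(E,[1,R])$. By Eq.~\eqref{eq:range}, all eigenvalues satisfy $|E|\le3R$. Since $\chi$ is bounded, Eq.~\eqref{eq:local} is trivial if $\eta<M/k$, and also if $k$ is bounded. We may therefore assume that $k$ is large and that $E$ lies in
\[
\mathcal R=\{E:\ |E|\le3R,\ \eta\ge M/k\}.
\]
Define the diagonal matrices $F=|G|$ and $\Delta=G-\chi$. The $\Delta_i$ are independent and centered. Because $\rho$ is bounded and $|b-E|\ge\max\{\eta,|b-\Re E|\}$, on $\mathcal R$ we have
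\begin{equation}\label{eq:moments}
\frac1{4R}\le F_i\le\frac R\eta,\qquad|\Delta_i|\le CF_i,\qquad\Ex F_i\le CL,\qquad\Ex|\Delta_i|^2\le\frac C\eta .
\end{equation}
Let $W=D^{-1}A$. This is a stochastic matrix with entries at most $1/k$, and $P_{ij}^2=W_{ij}W_{ji}$. We will bound the weighted row sums,
\begin{equation}\label{eq:rows}
\sum_jW_{ij}F_j\le C_0L\quad\text{for all }i,
\end{equation}
and the norm of
\[
Y=F^{1/2}P\Delta PF^{1/2}.
\]
The matrix $F^{1/2}P^2F^{1/2}$ is similar to the nonnegative matrix $W^2F$. So Eq.~\eqref{eq:rows} implies
\begin{equation}\label{eq:conseq}
\|F^{1/2}P\|^2\le C_0L,\qquad\sum_jP_{ij}^2F_j\le C_0L/k .
\end{equation}

\subsection{Reduction to a norm bound}

Assume Eq.~\eqref{eq:rows}. Let $E\in\mathcal R$ be an eigenvalue of $H(\zeta)$, and suppose that $\gamma=\min_j|1-\zeta\mu_j\chi(E)|$ is positive. There is a $u\ne0$ with $u=\zeta PGu$. Using this equation twice,
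\[
w:=(1-\zeta\chi P)u=\zeta P\Delta u=\zeta^2P\Delta PGu .
\]
Hence $|F^{1/2}w|\le4\|Y\|\,|F^{1/2}u|$. Since $P$ is symmetric, $|u|\le|w|/\gamma\le C|F^{1/2}w|/\gamma$. From $u=w+\zeta\chi Pu$ and Eq.~\eqref{eq:conseq} we obtain
\[
|F^{1/2}u|\le|F^{1/2}w|+C\sqrt L\,|u|\le C\big(1+\sqrt L/\gamma\big)\|Y\|\,|F^{1/2}u| .
\]
As $\gamma\le C$, it follows that $\gamma\le C\sqrt L\,\|Y\|$. The Proposition is therefore proved once Eq.~\eqref{eq:rows} holds on all of $\mathcal R$, together with
\begin{equation}\label{eq:Y}
\|Y\|\le\frac{CL^{3/2}}{\sqrt{k\eta}}\quad\text{(first part)},\qquad
\|Y\|\le\frac{CL^{4}}{\sqrt{k\eta}}\quad\text{(second part)}.
\end{equation}

It suffices to check these bounds on a $k^{-4}$-net of $\mathcal R$ with $O(k^8)$ points. Indeed $\eta\ge1/k$, so moving $E$ by $k^{-4}$ changes $\eta$ and each $F_i$ by at most a factor $2$. It changes $Y$ by $O(k^{-4}\eta^{-3})=O(1/k)$ in norm.

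\subsection{Random gains}

Fix a point of the net. The terms in Eq.~\eqref{eq:rows} are independent and lie in $[0,R]$, and their sum has mean at most $CL$. By Chernoff's inequality, Eq.~\eqref{eq:rows} fails with probability at most $N^{-20}$ if $C_0$ is large. When it holds, each diagonal entry of $Y$ has modulus at most $CL/(k\eta)$, by Eqs.~\eqref{eq:moments} and \eqref{eq:conseq}.

Since $P_{ii}=0$, the off-diagonal part of $Y$ is a sum over distinct indices,
\[
\sum_{a,i,c}F_a^{1/2}P_{ai}\Delta_iP_{ic}F_c^{1/2}\,e_ae_c^\top .
\]
By decoupling we may replace the two outer factors by independent copies $F'$ and $F''$. The resulting matrix is the off-diagonal part of
\[
\sum_i\Delta_i\,x_iy_i^\top,\qquad x_i=F'^{1/2}Pe_i,\quad y_i=F''^{1/2}Pe_i .
\]
The diagonal of this sum is again bounded by $CL/(k\eta)$.

Condition on $F'$ and $F''$ that satisfy Eq.~\eqref{eq:rows}. By Eq.~\eqref{eq:conseq}, $|x_i|^2\le C_0L/k$ and $\|\sum x_ix_i^\top\|\le C_0L$, and likewise for the $y_i$. The matrix Bernstein inequality thus applies with $z=CL/(k\eta)$ and $v=CL^2/(k\eta)$. With probability at least $1-N^{-20}$ the sum has norm at most
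\[
C\big(\sqrt{vL}+zL\big)\le CL^{3/2}/\sqrt{k\eta},
\]
where we used $k\eta\ge L$. Since $k\le N$, a union bound over the net proves the first part of the Proposition.

\subsection{Regular networks of any size}

Now $L=\log k$, and $P=W$ is the adjacency matrix of the graph divided by $k$. To remove the dependence on $N$ we apply the local lemma to connected vertex sets, as Bilu and Linial did for signed graphs \cite{bilu}. We pass from sets to vectors by random sampling, in the manner of Maurey \cite{maurey}.

\emph{Bad events.} Let $\partial i$ be the set of neighbors of $i$. For vertex sets $\mathcal U,\mathcal V$ put
\[
\nu_i(\mathcal U)=\min\{|\partial i\cap\mathcal U|,\,C_1L\},\qquad Z(\mathcal U,\mathcal V)=\sum_i\Delta_i\,\nu_i(\mathcal U)\,\nu_i(\mathcal V),\qquad\delta=\frac{C_2L^3}{\sqrt{k\eta}} .
\]
The constants $C_0,C_1,C_2$ are chosen large, in this order. For each point of the net we define two types of bad events.

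An event of the first type is the failure of Eq.~\eqref{eq:rows} at one vertex. We give it size $n=1$. By Chernoff's inequality its probability is at most $k^{-100}$.

An event of the second type belongs to nonempty sets $\mathcal U,\mathcal V$ whose union is connected in the square of the graph. Its size is $n=|\mathcal U\cup\mathcal V|$. It occurs if Eq.~\eqref{eq:rows} holds at all vertices of the union, but
\[
|Z(\mathcal U,\mathcal V)|>t:=\delta k\sqrt{|\mathcal U||\mathcal V|}.
\]
Say $|\mathcal U|\le|\mathcal V|$. On this event $|Z|\le CL^2\sum_{a\in\mathcal U}\sum_{i\in\partial a}F_i\le CL^3k|\mathcal U|$. So the event is empty unless $t\le CL^3k|\mathcal U|$. The sum $Z$ has at most $k|\mathcal U|$ nonzero terms. They are independent and centered, bounded by $CL^2/\eta$, and of variance at most $CL^4/\eta$. Bernstein's inequality bounds the probability of the event by
\[
4\exp\Big(-\frac{c\,t^2\eta}{L^5k|\mathcal U|}\Big)=4\exp\big(-c\,C_2^2L|\mathcal V|\big)\le k^{-100n}.
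\]

An event of size $n$ depends on at most $kn$ gains. In a graph of degree at most $k^2$, a vertex lies in at most $(ek^2)^n$ connected sets of size $n$. Hence a given gain affects at most $Ck^9(3ek^2)^n\le k^{15n}$ events of size $n$. With weights $k^{-50n}$, the product in the local lemma is at least $\exp(-4nk^{-34})\ge2^{-n}$, so its hypothesis holds.

Fix gains for which no bad event occurs, and fix a point of the net. Then Eq.~\eqref{eq:rows} holds. For arbitrary sets $\mathcal U,\mathcal V$, the sum $Z$ splits over the components of $\mathcal U\cup\mathcal V$ in the square of the graph. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sets}
|Z(\mathcal U,\mathcal V)|\le\delta k\sqrt{|\mathcal U||\mathcal V|}\qquad\text{for all }\mathcal U,\mathcal V .
\end{equation}

\emph{From sets to vectors.} Write $\|f\|_F=|F^{1/2}f|$ and
\[
\Gamma(f,g)=\sum_i\Delta_i(PFf)_i(PFg)_i .
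\]
Then $\|Y\|$ is the supremum of $|\Gamma(f,g)|$ over $\|f\|_F=\|g\|_F=1$.

First let $f,g\in[0,1]^N$, with supports $\mathcal S,\mathcal T$. Put each vertex $a$ into $\mathcal U$ with probability $F_af_a/k\le R/M\le1$, and into $\mathcal V$ with probability $F_ag_a/k$, all independently. The count $X=|\partial i\cap\mathcal U|$ has mean $(PFf)_i\le C_0L$. As it is a sum of independent indicators, for large $C_1$ we have
\[
0\le\Ex X-\Ex\nu_i(\mathcal U)\le\Ex\big[X\mathbf 1\{X>C_1L\}\big]\le\Ex X\cdot\Pr(X>C_1L-1)\le k^{-10}\,\Ex X .
\]
Using $|\Delta_i|\le Ck$ and Eq.~\eqref{eq:conseq}, we get $|\Gamma(f,g)-\Ex Z|\le Ck^{-9}L\|f\|_F\|g\|_F$. Also $k\,\Ex|\mathcal U|\le\|\mathbf 1_{\mathcal S}\|_F^2$, and similarly for $\mathcal V$. Averaging Eq.~\eqref{eq:sets} and using $\delta\ge ck^{-1/2}$ gives
\[
|\Gamma(f,g)|\le2\delta\,\|\mathbf 1_{\mathcal S}\|_F\|\mathbf 1_{\mathcal T}\|_F .
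\]

Now let $f,g$ be complex with $\|f\|_F=\|g\|_F=1$. Let $f^{(j)}$ keep those entries of $f$ whose modulus lies in $(2^{j-1},2^j]$, and define $g^{(l)}$ in the same way. Splitting each into four nonnegative parts gives $|\Gamma(f^{(j)},g^{(l)})|\le C\delta\|f^{(j)}\|_F\|g^{(l)}\|_F$. By Cauchy--Schwarz, the pairs with $|j-l|\le\log_2k$ contribute at most $C\delta L$ in total.

For entries in the remaining pairs, $|f_a||g_c|\le(2/k)(|f_a|^2+|g_c|^2)$. The symmetric kernel $F_a(P|\Delta|P)_{ac}F_c$ has row sums at most $CL^2F_a$, by Eq.~\eqref{eq:rows} used twice. So these pairs contribute at most $CL^2/k\le C\delta$.

Altogether $\|Y\|\le C\delta L$, which is the second bound in Eq.~\eqref{eq:Y}. This completes the proof of the Proposition.

\section{Exact critical delays}

We prove Theorem \ref{thm:rand}(b,c). We work on the event on which Eqs.~\eqref{eq:rows} and \eqref{eq:Y}, and hence Eq.~\eqref{eq:local}, hold. Its probability tends to one, and $M/k\to0$. The root $E_*$ plays the role of an outlying eigenvalue that merges with the band $[1,R]$ at $m=h$, as in the transition of Ref.~\cite{bbp}. Note that $E_*(u)\le R(1+u)$, since $|\chi(x)|\le R/(x-R)$ for $x>R$.

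Fix $x\in(R,3R]$. Then $F=-G(x)$ is bounded, and Eq.~\eqref{eq:Y} gives $PFP=|\chi(x)|P^2+o(1)$ in norm. Let $v$ be a real unit eigenvector of $P$ whose eigenvalue $\mu$ stays away from zero. Then $PFv=\mu|\chi(x)|v+o(1)$ and $v^\top Fv=|\chi(x)|+o(1)$. For $u=Fv$ it follows that
\begin{equation}\label{eq:test}
\frac{-u^\top Pu}{u^\top F^{-1}u}=\mu\chi(x)+o(1).
\end{equation}
The extreme eigenvalues of $G(x)P$ are the extreme values of this quotient. So the smallest is at most $-|\chi(x)|+o(1)$. If $m>0$, the largest is at least $m|\chi(x)|-o(1)$.

\subsection{Narrow spread}

Let $m>h$. Differentiating $\chi(E_*(u))=-1/u$ gives
\[
\kappa:=mE_*'(m)=\frac{|\chi(E_*(m))|}{\chi'(E_*(m))} .
\]
We must show that $\tau_c/\alpha\to1/\kappa$.

\emph{Upper bound.} Take $x=E_*(m)-\varepsilon>R$, so that $m|\chi(x)|>1$. By Eq.~\eqref{eq:test}, the Lemma applies with $\sigma=1$ and a sufficiently small fixed parameter. It gives a crossing with $\theta=O(\alpha)$ and $\omega^2\ge E_*(m)-2\varepsilon$. In the notation of Eq.~\eqref{eq:balance}, $q>0$ and $\bar b+q\ge\omega^2$.

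Fix $t<1$ with $tm>h$. By Eq.~\eqref{eq:local}, the largest eigenvalue of the symmetric matrix $H(t)$ is at most $E_*(tm)+o(1)$. Hence $\bar b+tq=y^*H(t)y\le E_*(tm)+o(1)$. Subtracting the two inequalities gives
\[
q\ge\frac{E_*(m)-E_*(tm)-2\varepsilon-o(1)}{1-t}.
\]
By Eq.~\eqref{eq:balance}, $\tau_c/\alpha\le\theta/(q\sin\theta)$. Passing to the limit along the sequence, then letting $\varepsilon\to0$ and finally $t\to1$, we obtain $\limsup\tau_c/\alpha\le1/\kappa$.

\emph{Lower bound.} First consider exact solutions of $\zeta\mu\chi(E)=1$ with $\Im E<0$, $\mu\in[-m,1]$ and $\zeta$ in the half-disc $\mathcal D_t=\{|\zeta-1|\le t,\ \Im\zeta\le0\}$, where $t\le\frac12$. Put
\[
J(E)=\int\frac{b\rho(b)}{|b-E|^2}\,db,
\]
so that $\Im\chi(E)=J(E)\Im E$. Taking imaginary parts in $\chi(E)=1/(\zeta\mu)$ shows that $\mu<0$ and
\[
-\Im E=\frac{|\Im\zeta|}{|\zeta|}\,\frac{|\chi(E)|}{J(E)} .
\]
As $t\to0$, the values $\chi(E)$ approach $(-\infty,-1/m]$, so all limit points of $E$ lie in $[R,E_*(m)]$. On this interval $J=\chi'$, and $|\chi|/\chi'$ is nondecreasing by the Cauchy--Schwarz inequality. It is therefore at most $\kappa$. By Fatou's lemma, $|\chi|/J$ is upper semicontinuous on the closed lower half-plane. Given $\varepsilon>0$, we can thus fix $t$ such that all exact solutions obey $-\Im E\le(\kappa+\varepsilon)|\Im\zeta|$.

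By Eq.~\eqref{eq:local}, every limit point $(\zeta,E)$ of eigenvalues along our sequence with $\zeta\in\mathcal D_t$ and $\Im E<0$ is such an exact solution. By compactness,
\[
U(\zeta)+(\kappa+\varepsilon)\Im\zeta\le o(1)\quad\text{uniformly on }\mathcal D_t .
\]
The left side is subharmonic and vanishes on the diameter. It is therefore at most $o(1)$ times the harmonic measure of the arc. At $e^{-i\theta}$ with $\theta\le t/2$, this measure is $O(\theta)$. So for these $\theta$,
\[
U(e^{-i\theta})\le(\kappa+\varepsilon+o(1))\,\theta .
\]
Crossings with $\theta\le t/2$ thus have $\theta/\omega\ge\alpha/(\kappa+\varepsilon+o(1))$. All others have $\theta/\omega\ge t/(2\sqrt{2R})$, which is much larger than $\alpha$. This proves part (b).

\subsection{Wide spread}

Assume the hypotheses of part (c).

\emph{Upper bound.} Take $x=E_*(1)-\varepsilon>R$, so that $|\chi(x)|>1$. By Eq.~\eqref{eq:test}, the Lemma applies with $\sigma=-1$. It gives a crossing with $\theta=\pi+O(\alpha)$ and $\omega^2\ge E_*(1)-2\varepsilon$. Hence $\limsup\tau_c\le\pi/\sqrt{E_*(1)}$.

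\emph{Lower bound.} We have $m<1/\sup|\chi|\le h$, so Eq.~\eqref{eq:slope} holds. Crossings with $\theta\le\theta_0$ therefore have $\theta/\omega\ge c\alpha k/M\to\infty$.

Consider a crossing with $\theta>\theta_0$. The point $E=\omega^2-i\alpha\omega$ has distance at least $\alpha/2$ from $[1,R]$. Since $\alpha k/M\to\infty$, Eq.~\eqref{eq:local} gives
\[
e^{i\theta}=\mu_j\chi(E)+o(1)
\]
for some $j$, uniformly over crossings. Because $m\sup|\chi|<1$, this $\mu_j$ is positive. Hence $\sin\theta\le o(1)$, which forces $\theta\ge\pi-o(1)$. Also $|\chi(E)|\ge1-o(1)$. For $\omega^2>R$ we have $|\chi(E)|\le|\chi(\omega^2)|$, so $\omega^2\le E_*(1)+o(1)$. Thus $\liminf\tau_c\ge\pi/\sqrt{E_*(1)}$, which proves part (c).

\section{Marchenko--Pastur gains}

Let $\rho(b)\propto\sqrt{(R-b)(b-1)}/b$ on $[1,R]$. This density is admissible, and $R=(1+r)^2/(1-r)^2$. The measure $b\rho(b)\,db$ is a semicircle on $[1,R]$ of total mass $(1-r)^{-2}$. The quadratic equation for the Stieltjes transform of the semicircle shows that $z=1/\chi(E)$ is the solution with $|z|>r$ of
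\[
E=\frac{1+r^2-z-r^2/z}{(1-r)^2}.
\]
The edge $E=R$ corresponds to $z=-r$. Hence $h=r<1$, $\sup|\chi|=1/r$, and
\[
E_*(u)=\frac{1+r^2+u+r^2/u}{(1-r)^2},\qquad mE_*'(m)=\frac{m^2-r^2}{m(1-r)^2},\qquad E_*(1)=1+R .
\]
Inserting these values into Theorem \ref{thm:rand}(b,c) gives Eq.~\eqref{eq:mp}.

\end{document}
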